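# Noise paths, power losses and the limits of label noise robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear-odd loss, symmetric label noise only shrinks the mean operator. We ask how many different classifiers this shrinking can produce. We answer for every convex, calibrated margin loss that is bounded below, linear-odd or not.

Take $m$ weighted examples and $m$ test points in $\mathbb R^d$, and vary the noise rate. There are exactly three regimes. The power losses $c|x|^q+ax$ produce one classifier. The other polynomial losses can produce $m\,2^{\Theta(d)}$ labelings. Every remaining loss, including logistic, hinge and exponential, can produce $\Theta(m/d)^{d-1}$ labelings, the same order as all linear classifiers together.

In particular, exact robustness forces a convex loss to be linear-odd. For logistic regression we also show that certifying a prediction against a range of noise rates is coNP-hard, and we identify the feature distributions on which noise is harmless.

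## 1 Introduction

Patrini, Nielsen, Nock and Carioni [1] showed that the risk of a linear-odd loss (LOL) depends on the labels only through the mean operator $\boldsymbol\mu=\mathbb E[y\boldsymbol x]$. Flipping each label with probability $p$ replaces $\boldsymbol\mu$ by $(1-2p)\boldsymbol\mu$. They used this structure to bound the effect of noise on the surrogate risk.

A classifier, however, is judged by its predictions. As $p$ grows, the sufficient statistic slides along a segment and the risk minimizer follows a curve, which we call the *noise path*. How many classifiers lie on that curve? Since its input is so simple, one might expect only a few. We find the following.

*Either a convex loss has the form $c|x|^q+ax$, up to a constant, and symmetric noise never changes its linear classifier, or the noise rate alone can shatter $d-1$ points in $\mathbb R^d$. The second case needs only $O(d)$ weighted examples and an arbitrarily short interval of rates.*

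### 1.1 Contribution and related work

We first determine the convex losses whose linear classifier is unchanged by noise. Square loss is known to have this property, while logistic, exponential and hinge losses do not [2]. Long and Servedio [3] showed that noise defeats every convex potential. Under the stronger requirement that noise preserve the ordering of all risks, the unhinged loss is the only convex solution [4]. These results do not decide the question for an arbitrary convex loss. Theorem 4 does, for each pair of rates. The restriction to linear models matters, since symmetric noise never changes the Bayes classifier (see [5] for extensions).

Our main result, Theorem 6, measures the failure for all other losses, with upper and lower bounds of matching form. We know of no earlier bounds on the complexity of the noise path. The closest results are the exponential lower bounds for the regularization paths of the SVM [6] and the Lasso [7]. Each of those exploits the piecewise linear structure of one objective, whereas we treat arbitrary convex losses. Our proof borrows two ideas from neural network theory: interpolation with a non-polynomial activation [8, 9], and composition of folding maps [10].

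Finally, we fix the loss and vary the marginal. Elliptical features are known to protect the direction of a regression estimate from a wrong link function [11, 12]. Theorem 12 gives a converse in which label noise is the only misspecification. Its closest antecedent is Hardin's characterization of distributions with linear regressions [13].

Section 2 fixes the setting. Section 3 treats exact robustness, Section 4 the noise path, and Section 5 the marginals. Section 6 concludes. Proofs are collected in the Appendix.

## 2 Learning setting and background

Let $[k]=\{1,\dots,k\}$. Examples $(\boldsymbol x,y)\in\mathbb R^d\times\{-1,1\}$ follow a distribution $\mathcal D$, with $d\ge2$. Hypotheses are $\langle\boldsymbol\theta,\cdot\rangle$, with no norm constraint and no separate intercept. A margin loss sees an example only through its *edge* $\boldsymbol z=y\boldsymbol x$.

Outside Section 5, $\mathcal D$ has finitely many atoms, whose edges span $\mathbb R^d$. We specify it by listing edges with positive weights, omitting the normalization.

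**Definition 1.** A loss $l:\mathbb R\to\mathbb R$ is *admissible* if it is convex, bounded below, and differentiable at $0$ with $l'(0)<0$.

For convex losses, the last condition is equivalent to classification calibration [14]. We subtract a constant so that $l(0)=0$. Write
$$l_e(x)=\tfrac12\big(l(x)+l(-x)\big),\qquad l_o(x)=\tfrac12\big(l(x)-l(-x)\big).$$
Following [1], $l$ is a LOL if $l_o(x)=ax$.

### 2.1 Background: noise rescales the odd part

Throughout, $t=1-2p$. Under noise of rate $p\in[0,1/2)$, the risk is
$$R_t(\boldsymbol\theta)=\mathbb E_{\mathcal D}\,\ell_t(\langle\boldsymbol\theta,\boldsymbol z\rangle),\qquad \ell_t(x)=(1-p)\,l(x)+p\,l(-x)=l_e(x)+t\,l_o(x).$$
Let $\Theta(p)$ be its set of minimizers. For $p>0$, the function $\ell_t$ is convex and coercive, so $\Theta(p)$ is nonempty, compact and convex. For a LOL, the factorization of [1] reads
$$R_t(\boldsymbol\theta)=\Phi(\boldsymbol\theta)+ta\langle\boldsymbol\theta,\boldsymbol\mu\rangle,\qquad \Phi(\boldsymbol\theta)=\mathbb E\,l_e(\langle\boldsymbol\theta,\boldsymbol x\rangle).$$

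**Definition 2.** A *power loss* is $l(x)=c|x|^q+ax$, with $q>1$, $c>0$ and $a<0$.

Square loss is the case $q=2$. For a power loss and $\lambda=t^{1/(q-1)}$, we have $R_t(\lambda\boldsymbol\theta)=\lambda^qR_1(\boldsymbol\theta)$. The noise path therefore lies on a ray, and the classifier never changes.

## 3 Linear-odd losses and exact robustness

The last argument needs only one scaling symmetry.

**Definition 3.** For $\rho\in(0,1)$, a loss is *$\rho$-self-similar* if it is a LOL and there is $\lambda>0$ such that $l_e(\lambda x)=\lambda\rho\,l_e(x)$ for all $x$.

**Theorem 4.** *Let $l$ be admissible, let $0\le p<p'<1/2$, and put $\rho=(1-2p')/(1-2p)$.*

1. *If $l$ is $\rho$-self-similar, then $\Theta(p')=\lambda\Theta(p)$ for every $\mathcal D$.*
2. *Otherwise there are a planar $\mathcal D$, with $\Theta(p)$ and $\Theta(p')$ nonempty, and a point that all of $\Theta(p)$ labels positive and all of $\Theta(p')$ labels negative.*
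3. *If $l$ is self-similar for a set of ratios whose logarithms generate a dense subgroup of $\mathbb R$, then $l$ is a power loss.*

(Proof in A.2) In [1], linear-oddness is sufficient for approximate robustness. Here it is necessary for exact robustness, even at a single rate.

One rate does not force a power loss. For small $\epsilon$, the LOL with
$$l_e'(x)=x\big(1+\epsilon\sin(2\pi\log|x|/\log\rho)\big)$$
is convex and $\rho$-self-similar. Two rates can force it: a loss whose classifier always survives both $p=1/4$ and $p=1/3$ is a power loss, because $\log2/\log3$ is irrational.

## 4 The noise path of every other loss

Fix any nonempty open interval $I\subset(0,1/2)$ of rates.

**Definition 5.** The noise path *produces* a labeling $(\sigma_i)$ of test points $(\boldsymbol x_i)$ if, for some $p\in I$, every $\boldsymbol\theta\in\Theta(p)$ satisfies $\sigma_i\langle\boldsymbol\theta,\boldsymbol x_i\rangle>0$ for all $i$. Let $N_l(m,d)$ be the largest number of labelings produced, over distributions on $\mathbb R^d$ with at most $m$ atoms and sets of at most $m$ test points.

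All minimizers must agree, so ties cannot inflate this count.

**Theorem 6 (Trichotomy).** *Let $l$ be admissible and $m>3d$.*

1. *If $l$ is a power loss, then $N_l(m,d)=1$.*
2. *If $l$ is any other polynomial, of degree $r$, then*
$$m\,2^{d-3}\le N_l(m,d)\le m\,(2r)^{d+2}.$$
3. *In all remaining cases,*
$$\Big(\frac md-2\Big)^{d-1}\le N_l(m,d)\le2\Big(\frac{em}{d-1}\Big)^{d-1}.$$

(Proof in A.4) The last upper bound is Cover's bound for *all* linear classifiers [15]. Up to a constant in the base of the exponential, one scalar generates as many labelings as $d$ free parameters. Table 1 places some common losses.

| loss | LOL | $N_l(m,d)$ |
|---|---|---|
| square; $\lvert x\rvert^q-x$ | yes | $1$ |
| $x^4+x^2-x$ | yes | $m\,2^{\Theta(d)}$ |
| $(1-x)^4$ | no | $m\,2^{\Theta(d)}$ |
| logistic, Matsushita, 2-hinge | yes | $\Theta(m/d)^{d-1}$ |
| hinge, squared hinge, exponential | no | $\Theta(m/d)^{d-1}$ |

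*Table 1: Worst-case number of labelings on a noise path.*

The lower bounds come from a path that visits every cell of a grid. Index coordinates as $\boldsymbol\theta=(\theta_0,\dots,\theta_{d-1})$.

**Theorem 7.** *Let $k\ge3$. Let $l$ be admissible, and neither a power loss nor a polynomial of degree less than $k$. There is a distribution with at most $dk+1$ atoms with the following property. For every $(i_1,\dots,i_{d-1})\in[k-1]^{d-1}$ there is $p\in I$ such that every $\boldsymbol\theta\in\Theta(p)$ satisfies*
$$\theta_0>0,\qquad i_j<\theta_j/\theta_0<i_j+1\quad(j\in[d-1]).$$
*These rates can be chosen so that those sharing $(i_1,\dots,i_{d-2})$ are consecutive.*

(Proof in A.3) The argument for Theorem 4 supplies two coordinates whose ratio moves with $p$. We then add coordinates one at a time. The derivative of the risk in a new coordinate, evaluated at zero, is a one-hidden-layer network in the old coordinates, with activation $\ell_t'$. With $k$ examples we make it change sign $k-1$ times during each sweep of the previous ratio. The oscillations then multiply.

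**Corollary 8.** *Let $l$ be admissible and not a power loss.*

1. *The noise path of some distribution with at most $3d+1$ atoms shatters $d-1$ points. No noise path shatters $d$ points.*
2. *Let $d\ge3$ and $\epsilon\in(0,1/2)$. There are a linearly separable distribution with at most $3d$ atoms and $2^{d-3}+1$ increasing rates in $I$ at which the clean 01-risk of every minimizer is alternately at most $\epsilon$ and at least $1-\epsilon$.*

(Proof in A.4) The separable example of [3] exhibits one failure of a convex potential. Here increasing the noise destroys and restores the classifier exponentially often, for every admissible loss other than a power loss.

### 4.1 Unweighted samples and certification

For losses such as logistic and Matsushita, the weights are unnecessary.

**Theorem 9.** *Let $l$ be an admissible LOL that is real-analytic and not a polynomial. Then the conclusion of Theorem 7 holds for the uniform distribution on a sample of at most $d(k+1)+m_0$ examples, where $m_0$ depends only on $l$ and $I$.*

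(Proof in A.5) Ordinary logistic regression on $O(d)$ examples can thus have $2^{d-1}$ classifiers on its noise path.

If we keep the weights, the logistic construction needs only polynomially many bits. The path can then search through the assignments of a Boolean formula.

**Theorem 10.** *Let $l$ be logistic loss, and let the closure of $I$ lie in $(0,1/2)$. Given a distribution with rational atoms and weights, and a rational test point, it is coNP-hard to decide whether the prediction at that point is the same for all $p\in I$.*

(Proof in A.6) This holds although each single rate gives a smooth, strictly convex problem.

## 5 Robust marginals

We now ask which features protect a loss like the logistic. In this section the marginal of $\boldsymbol x$ has a finite first moment and is not supported on a proper linear subspace.

**Definition 11.** A marginal is *robust at rate $p$* if, for every conditional law of the labels whose clean risk has a minimizer, the noisy minimizer is a positive multiple of the clean one. It is *pseudo-isotropic* if the variables $|\langle\boldsymbol\theta,\boldsymbol x\rangle|$, for $\boldsymbol\theta\ne\boldsymbol 0$, all have the same law up to scale.

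The second notion goes back to Eaton [16].

**Theorem 12.** *Let $l$ be an admissible LOL that is decreasing, strictly convex and $C^2$, with $l''(0)>0$.*

1. *A marginal is robust at all rates if and only if it is pseudo-isotropic.*
2. *Suppose $\Sigma=\mathbb E[\boldsymbol x\boldsymbol x^\top]$ is finite, and fix one $p\in(0,1/2)$. The marginal is robust at rate $p$ if and only if the law of $\sigma\Sigma^{-1/2}\boldsymbol x$ is rotation invariant, where $\sigma$ is an independent uniform sign.*

(Proof in A.7) The vectors $\sigma\boldsymbol x$ are the edges of the doubled sample of [1]. With finite variance, robustness at one rate thus means exactly that this label-free distribution is elliptical. Without finite variance there are other examples, such as i.i.d. symmetric $\alpha$-stable coordinates with $1<\alpha<2$.

## 6 Discussion and conclusion

**Risks and predictions.** Our lower bounds are compatible with approximate robustness of the risk [1]. They hold on arbitrarily short intervals of rates, and a small change in risk can hide many changes in sign. Conversely, invariance does not imply accuracy: a classifier can be equally poor at all rates, as [17] shows for the unhinged loss.

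**Tuning the noise rate.** If the mean operator is debiased with a guess $\hat p<p$, its expectation is $\frac{1-2p}{1-2\hat p}\boldsymbol\mu$. Tuning $\hat p$ for a LOL therefore moves the population minimizer along the noise path. So does tuning label smoothing, studied for misspecified logistic models in [18]. By Corollary 8, this one hyper-parameter can index a class of VC dimension $d-1$.

**Scope.** The lower bounds are worst-case, and they use badly conditioned data. They survive a sufficiently small $L_2$ penalty, by Lemma 13, but we make no claim for a penalty fixed in advance. We have not classified non-convex losses, or robustness to asymmetric noise.

To conclude, both parts of the factorization govern exact robustness. The odd part must be linear and the even part must be homogeneous. If either condition fails, the noise path can contain exponentially many classifiers.

# Appendices

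## A Proofs

### A.1 Two helper lemmas

The first is a standard stability property of convex minimization.

**Lemma 13.** *Let $J$ be a compact interval. Let $f_t(\boldsymbol\theta)$ be continuous on $J\times\mathbb R^d$, and convex and coercive in $\boldsymbol\theta$. Then $\Gamma=\{(t,\boldsymbol\theta):\boldsymbol\theta\in\arg\min f_t\}$ is compact. Suppose convex functions $f_t^\epsilon$ converge to $f_t$ uniformly on compact subsets of $J\times\mathbb R^d$. Then their graphs of minimizers are eventually uniformly bounded, with all limit points in $\Gamma$. In particular, they eventually avoid any closed set disjoint from $\Gamma$.*

*Proof.* For each $t$, we have $f_t>f_t(\boldsymbol0)+1$ on some sphere about the origin. This persists for nearby $t$ by continuity, and on larger spheres by convexity. By compactness, one sphere works for all $t\in J$. For small $\epsilon$, we have $f_t^\epsilon>f_t^\epsilon(\boldsymbol0)$ on it, so all minimizers lie inside. By uniform convergence, limits of minimizers are minimizers. ∎

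**Lemma 14.** *For $t\in(0,1)$, all minimizers of $\ell_t$ are positive. For all but countably many $t$, there is only one.*

*Proof.* Positivity follows from $\ell_t'(0)=t\,l'(0)<0$. Suppose $\ell_t$ and $\ell_{t'}$, with $t\ne t'$, were constant on a common open interval. Then both $l(x)$ and $l(-x)$ would be constant there. This is impossible, since $l$ is strictly decreasing on $(-\infty,0]$. So the nondegenerate intervals of minimizers have disjoint interiors, and there are countably many. ∎

### A.2 Proof of Theorem 4

**Lemma 15.** *Let $0<t'<t\le1$, and suppose $l$ is not $(t'/t)$-self-similar. For any $s,s'>0$, there is a one-dimensional distribution with at most two atoms for which $R_t'(s)$ and $R_{t'}'(s')$ exist and have strictly opposite signs.*

*Proof.* Put $f(x)=\ell_t(sx)$ and $\bar f(x)=\ell_{t'}(s'x)$. At points $x\ne0$ where both are differentiable, let
$$\boldsymbol v(x)=\big(xf'(x),\ x\bar f'(x)\big).$$
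Edges $x_i$ with weights $w_i$ give $\big(sR_t'(s),\,s'R_{t'}'(s')\big)=\sum_iw_i\boldsymbol v(x_i)$. Suppose that no nonnegative combination of two such vectors has coordinates of strictly opposite signs.

Any $x<0$ gives a vector $\boldsymbol v_+$ with both coordinates positive. A small $x>0$ gives a vector $\boldsymbol v_-$ with both coordinates negative. Along the segment between them, the two coordinates must vanish together. Hence $\boldsymbol v_-$ is a negative multiple of $\boldsymbol v_+$.

If some $\boldsymbol v(x)$ lay outside $\mathbb R\boldsymbol v_+$, the line $\boldsymbol v(x)+\mathbb R\boldsymbol v_+$ would contain a point with coordinates of opposite signs. That point is a nonnegative combination of $\boldsymbol v(x)$ and one of $\boldsymbol v_\pm$, a contradiction. Thus $\bar f'=cf'$ almost everywhere for some $c>0$, and so $\bar f=cf$.

Let $\lambda=s'/s$ and $\rho=t'/t$. Separating even and odd parts gives
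$$l_e(\lambda x)=c\,l_e(x),\qquad \rho\,l_o(\lambda x)=c\,l_o(x).$$
Differentiating the second identity at $0$ gives $c=\lambda\rho$, so $l_o(\lambda x)=\lambda l_o(x)$. Also $\lambda\ne1$, since otherwise $l_e=\rho\,l_e$, whereas $l_e$ is coercive. Iterating towards $0$ gives $l_o(x)/x=l'(0)$ for all $x\neq0$. So $l$ is $\rho$-self-similar, a contradiction. ∎

*Part 1.* Self-similarity gives $\ell_{t'}(\lambda x)=\lambda\rho\,\ell_t(x)$, and therefore $R_{t'}(\lambda\boldsymbol\theta)=\lambda\rho R_t(\boldsymbol\theta)$.

*Part 2.* On the first axis, put edges $\pm1$ with weights $(1\pm\kappa)/2$. Their risk is $\ell_{\kappa t}$. By Lemma 14, choose $\kappa\in(0,1)$ so that $\ell_{\kappa t}$ and $\ell_{\kappa t'}$ have unique minimizers $s,s'>0$.

On the second axis, put the distribution of Lemma 15, together with edges $\pm1$ of small weight. These make both risks coercive and preserve the signs of the one-sided derivatives. The two coordinates decouple. All minimizers have $\theta_1-\theta_0$ of one strict sign at $t$, and of the other at $t'$. One of $\pm(-1,1)$ is the required point.

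*Part 3.* The function $h(x)=l_e(x)/x$ is continuous, nonnegative and nondecreasing on $(0,\infty)$, and not identically zero. Self-similarity says $h(\lambda x)=\rho h(x)$. This forces $\lambda<1$ and $h>0$. So $H(u)=\log h(e^u)$ satisfies
$$H(u+\log\lambda)=H(u)+\log\rho.$$
Consequently $\log\rho/\log\lambda=\lim_{u\to\infty}H(u)/u$ is the same positive number for every available pair $(\rho,\lambda)$. Call it $q-1$. The continuous function $H(u)-(q-1)u$ has every $\log\rho/(q-1)$ as a period. Its periods are dense, so it is constant. Thus $l_e(x)=c|x|^q$. ∎

### A.3 Proof of Theorem 7

The next lemma is the interpolation argument of [8, 9], for an activation that may be discontinuous.

**Lemma 16.** *Let $\ell$ be convex and not a polynomial of degree less than $k$. Consider the vectors $(\ell'(c+bi))_{i\in[k]}$, over pairs $(b,c)$ for which these derivatives exist. They span $\mathbb R^k$.*

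*Proof.* Otherwise, some $\boldsymbol\alpha\ne\boldsymbol0$ satisfies $\sum_i\alpha_i\ell'(c+bi)=0$ for almost all $(b,c)$. Every mollification $\phi$ of $\ell'$ then satisfies this identity everywhere. Differentiating $r$ times in $b$ at $b=0$ gives $\phi^{(r)}(c)\sum_i\alpha_ii^r=0$. By Vandermonde's determinant, the sum is nonzero for some $r\le k-1$. So every mollification of $\ell'$ is a polynomial of degree at most $k-2$. Then $\ell$ is a polynomial of degree less than $k$, a contradiction. ∎

Let $\boldsymbol e_j$ denote the coordinate vectors, and write $g_j=\theta_j/\theta_0$. Choose $t_0$, corresponding to a rate in $I$, such that $\ell_{t_0}$ has a unique minimizer $s>0$.

**Step 1: a fold.** By Lemma 16, there are $(a_h,b_h,c_h)$, $h\in[k]$, such that
$$\sum_ha_h\,\ell_{t_0}'\big(s(c_h+b_hi)\big)=-(-1)^i\qquad(i\in[k]),$$
with all derivatives existing. The $k$ edges $c_h\boldsymbol e_0+b_h\boldsymbol e_j+a_h\boldsymbol e_{j+1}$ form a *fold*. Writing $u=\theta_{j+1}$, their risk is
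$$G_t(\boldsymbol\theta,u)=\sum_h\ell_t(c_h\theta_0+b_h\theta_j+a_hu).$$
It is coercive in $u$. One-sided derivatives of $\ell_t$ are jointly continuous at $(t_0,x)$ whenever $\ell_{t_0}$ is differentiable at $x$. So there is $\eta\in(0,s/2)$ with the following property.

> **(F)** If $|t-t_0|\le\eta$, $|\theta_0-s|\le\eta$ and $g_j=i\in[k]$, then every minimizer $u$ of $G_t(\boldsymbol\theta,\cdot)$ has $(-1)^iu>0$.

Indeed, both one-sided derivatives at $u=0$ then have sign $-(-1)^i$.

**Step 2: the first two coordinates.** By Theorem 4(3), $l$ is not $\rho$-self-similar for any $\rho$ sufficiently close to $1$. Using Lemmas 13 and 14, choose $J=[t_1,t_0]$, of length at most $\eta$ and with rates in $I$, such that:

- $\ell_{t_1}$ has a unique minimizer $s'$;
- $l$ is not $(t_1/t_0)$-self-similar;
- for $t\in J$, all minimizers of $\ell_t$ are at distance less than $\eta$ from $s$.

We construct distributions on coordinates $\theta_0,\dots,\theta_n$ such that every minimizer, for every $t\in J$, satisfies:

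- **(a)** $|\theta_0-s|<\eta$.
- **(b)** $g_1>k$ at one endpoint of $J$, and $g_1<-k$ at the other.
- **(c)** If $1\le j<n$ and $g_j=i\in[k]$, then $(-1)^ig_{j+1}>k$.

The pairs $(t,\boldsymbol\theta)$ that violate one of these conditions form a closed set. By Lemma 13, the conditions survive small perturbations.

For $n=1$, take the edge $\boldsymbol e_0$. On a separate coordinate $u$, take the distribution of Lemma 15 for $t_0,t_1,s,s'$. Then (a) holds, and $u-\theta_0$ has opposite strict signs at the two endpoints. The linear substitution $\theta_1=K(u-\theta_0)$, with $K$ large, gives (b). This uses at most three atoms.

**Step 3: one more coordinate.** Add a fold from coordinate $n$ to coordinate $n+1$, with weight $\epsilon$. After minimizing over the new coordinate, the risk is
$$R_t(\boldsymbol\theta)+\epsilon\min_uG_t(\boldsymbol\theta,u).$$
The minimum is convex in $\boldsymbol\theta$ and lies between $k\inf l$ and $G_t(\boldsymbol\theta,0)$. By Lemma 13, the old conditions still hold for some $\epsilon>0$, which we fix.

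By (F), each minimizer with $g_n=i\in[k]$ has $(-1)^ig_{n+1}>0$. Such pairs $(t,\boldsymbol\theta)$ form a compact set, so these values are bounded away from zero. Scaling all $a_h$ down scales $\theta_{n+1}$ up and changes nothing else. This gives (c) for $j=n$. Repeat until $n=d-1$.

**Step 4: controlling ties.** Choose $K'$ with $l_e(K's/8)>0$, so that no $\ell_t$ is affine on $[-K's/8,K's/8]$. Add the $2(k-1)$ edges
$$K'\Big(\boldsymbol e_n-\big(i+\tfrac12\pm\tfrac14\big)\boldsymbol e_0\Big),\qquad i\in[k-1],$$
with weights small enough to preserve (a)–(c). The number of atoms is now at most $3+(d-2)k+2(k-1)=dk+1$.

Suppose one minimizer of $R_t$ has $g_n=i+\frac12$. We claim that all of them have $i<g_n<i+1$. Otherwise, since $\theta_0>s/2$, the margin of one new edge covers $[-K's/8,K's/8]$ along a segment of minimizers. But a sum of convex functions is constant on a segment only if each is affine there. This contradicts the choice of $K'$.

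**Step 5: visiting every cell.** For small $\nu>0$, the minimizer of $R_t+\nu\|\boldsymbol\theta\|^2$ is unique, is continuous in $t$, and satisfies (a)–(c). Fix a prefix $(i_1,\dots,i_{n-1})$.

By (b), $g_1$ crosses $[1,k]$. So there is a subinterval of $J$ in whose interior $i_1<g_1<i_1+1$, and at whose endpoints $g_1$ takes the values $i_1$ and $i_1+1$. By (c), $g_2$ crosses $[1,k]$ on that subinterval. Continuing, we obtain an interval on which $g_j\in[i_j,i_j+1]$ for all $j<n$, while $g_n$ takes every value in $[1,k]$. Intervals for different prefixes have disjoint interiors.

Fix $\gamma\in[1,k]$ and let $\nu\to0$ along a subsequence. Lemma 13 gives $t\in J$ and a minimizer of $R_t$ with
$$g_j\in[i_j,i_j+1]\quad(j<n),\qquad g_n=\gamma. \tag{1}$$

Take $\gamma=i_n+\frac12$, and let $C=\arg\min R_t$. By Step 4, $i_n<g_n<i_n+1$ on $C$. Now argue downwards in $j$. If $|g_{j+1}|\le k$ on $C$, then (c) shows that $g_j$ takes no value in $[k]$ there. Since $C$ is connected, (1) gives $i_j<g_j<i_j+1$ throughout $C$. Thus $C$ lies in the required cell.

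Finally, use one subsequence for all cells, along which the order of the prefix intervals is fixed. Different cells receive different limiting rates, so rates that share a prefix remain consecutive. ∎

### A.4 Proofs of Theorem 6 and Corollary 8

*Theorem 6(1)* was shown in Section 2.1.

*Theorem 6(3).* Apply Theorem 7 with $k=\lfloor(m-1)/d\rfloor\ge3$. The test points $\boldsymbol e_j-i\boldsymbol e_0$, for $j\in[d-1]$ and $2\le i<k$, distinguish all $(k-1)^{d-1}\ge(m/d-2)^{d-1}$ cells. For the upper bound, homogeneous halfspaces induce at most $2\sum_{i<d}\binom{m-1}{i}$ strict labelings of $m$ points [15].

*Theorem 6(2).* Here $r\ge4$, since $r$ is even and admissible quadratics are power losses. The loss is strictly convex, so the minimizer is unique and continuous in $t$.

For the lower bound take $k=3$. Use the test points $\boldsymbol e_j-2\boldsymbol e_0$ for $j\le d-2$, and $m-d+2$ points $\boldsymbol e_{d-1}-\gamma\boldsymbol e_0$ with distinct $\gamma\in(1,3)$. By (c), the inclusions in (1) are strict. We obtain $(m-d+3)2^{d-2}\ge m2^{d-3}$ labelings.

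For the upper bound we use Milnor's theorem [19]: a real algebraic set in $\mathbb R^N$ defined by polynomials of degree at most $r$ has at most $r(2r-1)^{N-1}$ components. For a test point $\boldsymbol x$, consider the system
$$\nabla R_t(\boldsymbol\theta)=\boldsymbol0,\qquad\langle\boldsymbol\theta,\boldsymbol x\rangle=0,\qquad v^2t(1-t)=1$$
in the $d+2$ unknowns $(\boldsymbol\theta,t,v)$. It projects onto the set of $t\in(0,1)$ at which the score of $\boldsymbol x$ vanishes. That set therefore has at most $r(2r-1)^{d+1}$ components. Removing these sets for all test points leaves at most $1+mr(2r-1)^{d+1}\le m(2r)^{d+2}$ intervals. The labeling is constant on each. ∎

*Corollary 8(1).* Theorem 7 with $k=3$ shatters the points $\boldsymbol e_j-2\boldsymbol e_0$, $j\in[d-1]$.

For the upper bound, note that $\nabla R_t(\boldsymbol0)=t\,l'(0)\boldsymbol\mu$. If $\boldsymbol\mu=\boldsymbol0$, then $\boldsymbol0$ is always a minimizer and no labeling is produced. Otherwise, every minimizer satisfies
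$$0>R_t(\boldsymbol\theta)\ge t\,l'(0)\langle\boldsymbol\theta,\boldsymbol\mu\rangle,$$
so $\langle\boldsymbol\theta,\boldsymbol\mu\rangle>0$. Any $d$ shattered points would form a basis. Writing $\boldsymbol\mu=\sum_i\alpha_i\boldsymbol x_i$, a labeling with $\sigma_i\alpha_i\le0$ for all $i$ is never produced.

*Corollary 8(2).* Apply Theorem 7 in dimension $d-1$ with $k=3$, and let $\boldsymbol x^*=\boldsymbol e_{d-2}-2\boldsymbol e_0$. Each of the $2^{d-3}$ prefixes gives two consecutive rates with opposite predictions at $\boldsymbol x^*$. So some $2^{d-3}+1$ rates have alternating predictions.

We now place a heavy example near the origin, as in [3, 20]. Add an edge $\boldsymbol e_{d-1}$ on a new coordinate. Add an edge $\delta\boldsymbol x^*$ carrying a fraction $1-\epsilon$ of the total weight. Then add $\delta^2\boldsymbol e_{d-1}$ to every edge. There are at most $3d$ atoms, and $\boldsymbol e_{d-1}$ classifies them all correctly.

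As $\delta\to0$, the risks converge to those of the decoupled problem without the heavy atom. The margin of that atom is $\delta(\langle\boldsymbol\theta,\boldsymbol x^*\rangle+\delta\theta_{d-1})$. By Lemma 13, it alternates in sign at the selected rates when $\delta$ is small. ∎

### A.5 Proof of Theorem 9

Such a loss is strictly convex and is not a power loss. Minimizers are unique and continuous in $t$, so Step 4 of A.3 is unnecessary. We replace Steps 1–3.

Let $s(t)$ minimize $\ell_t$. It is strictly increasing, because $l_e'(s(t))=t|a|$. Lemma 15 gives a one-dimensional problem whose minimizer $u(t)$ has $u(t)/s(t)$ nonconstant over the rates in $I$. The inequalities in that lemma are strict, so its weights can be made rational, and then integral. This gives a sample of some size $m_0$.

A continuous nonconstant function on an interval fails to be locally constant at uncountably many points. Each derivative of $l$ has countably many zeros. We can therefore choose $t_0$ at which $u(t)/s(t)$ is not locally constant, and such that $s=s(t_0)$ satisfies $l^{(r)}(s)\ne0$ for all $r\ge2$.

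Let $P(g)=\sum_{r=1}^kP_rg^r$ satisfy $P(i)=-(-1)^i$ for $i\in[k]$. The new fold consists of the $k+1$ unit-weight edges
$$\boldsymbol e_0+\epsilon h\,\boldsymbol e_j+a_h\boldsymbol e_{j+1},\qquad h=0,\dots,k,$$
where the $a_h$ solve the Vandermonde system
$$\sum_ha_h=0,\qquad\sum_ha_hh^r=\frac{r!\,P_r}{(\epsilon s)^r\,l^{(r+1)}(s)}\quad(r\in[k]).$$
We have $a_h=O(\epsilon^{-k})$. Since $l$ is a LOL, $\ell_t^{(r)}=l^{(r)}$ for $r\ge2$. At $g_j=i$, Taylor's formula therefore gives
$$\partial_uG_t(\boldsymbol\theta,0)=\sum_{r=1}^kP_r\,i^r\,\frac{\theta_0^r\,l^{(r+1)}(\theta_0)}{s^r\,l^{(r+1)}(s)}+O(\epsilon).$$
So (F) holds for all small $\epsilon$, with $\eta$ independent of $\epsilon$. Moreover, Jensen's inequality and $\sum_ha_h=0$ give
$$(k+1)\,\ell_t(\theta_0+\epsilon k\theta_j/2)\le\min_uG_t(\boldsymbol\theta,u)\le G_t(\boldsymbol\theta,0). \tag{2}$$
Both bounds converge locally uniformly to $(k+1)\ell_t(\theta_0)$.

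Choose $t_1$ near $t_0$ with a different value of $u(t)/s(t)$, and let $\beta$ lie strictly between the two values. Let $J$ be the interval between $t_0$ and $t_1$. Start with the $m_0$ examples and $1+(d-2)(k+1)$ copies of $\boldsymbol e_0$. If $t_1$ is close enough, the substitution $\theta_1=K(u-\beta\theta_0)$ with large $K$ gives (a) and (b).

To add a coordinate, *replace* $k+1$ copies of $\boldsymbol e_0$ by a fold. By (2) and Lemma 13, the old conditions survive for small $\epsilon$. Rescaling the new coordinate gives (c), as before. The sample size stays below $d(k+1)+m_0$, and Step 5 applies. ∎

### A.6 Proof of Theorem 10

After rescaling the features, $\ell_t(x)=\log\cosh x-tx$, so $|\ell_t'|\le2$. We reduce from 3-SAT with $n$ variables and $M$ clauses.

Take $k=6$. Fix the fold, the interval $J$ and the two-coordinate problem of Steps 1–2 in A.3. The loss is smooth and the required inequalities are strict, so all edges and weights can be taken rational. Scale the $a_h$ down until, under the hypotheses of (F),
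$$(-1)^i\,\partial_uG_t(\boldsymbol\theta,u)\le-\kappa\qquad\text{for }|u|\le2ks, \tag{3}$$
for some $\kappa>0$. None of these choices depends on the formula.

For $1\le j<n$, give the fold from $j$ to $j+1$ weight $\epsilon^j$. We will add a last block of examples, weighted so that its gradient has norm at most $\epsilon^n$ everywhere.

At the minimizer, stationarity in $(\theta_0,\theta_1)$ shows that the two-coordinate risk has gradient $O(\epsilon)$. Stationarity in $\theta_{j+1}$ shows that $\partial_uG_t=O(\epsilon)$ for fold $j$. The constants are independent of $n$. Fix a small rational $\epsilon$. Lemma 13, applied to linear perturbations, gives (a) and (b). It also gives $\theta_0\ge s_*>0$ for all rates in $I$. Inequality (3) and monotonicity of $\partial_uG_t$ give (c). By Step 5, the path visits every cell.

Encode *false* by $g_j\in(1,2)$ and *true* by $g_j\in(5,6)$. Give the two literals of variable $j$ the values $g_j$ and $7-g_j$. Let $S_C$ be the sum of the three values in clause $C$. Write $\tau(w)=\tanh(K\theta_0w)$, and define
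$$V=\sum_j\big[\tau(g_j-2.1)-\tau(g_j-4.9)\big]+\sum_C\big[\tau(6.8-S_C)+\tau(1)\big]-\tau(1).$$
Choose an integer $K=O(\log(n+M))$ such that, for $\theta_0\ge s_*$ and $|w|\ge0.1$, the value $\tau(w)$ is within $1/(10(n+M))$ of $\operatorname{sign}w$.

Introduce a last coordinate $v$. For each term $\pm\tau(w)$ of $V$, the quantity $\theta_0w$ is linear in $\boldsymbol\theta$. So two opposite edges of weight $1/2$ realize the label-free risk $\log\cosh(K\theta_0w\pm v)$. These edges, scaled by a common small weight, form the last block. Its derivative at $v=0$ is a positive multiple of $V$. The minimizer therefore has $\operatorname{sign}v=-\operatorname{sign}V$. The test point is the unit vector of coordinate $v$.

Each bracket in $V$ is at least $-1/(10(n+M))$. If some $g_j\in[2.2,4.8]$, or some $S_C<6.6$, then one bracket is close to $2$, and $V>0$.

- If the formula is unsatisfiable, one of these cases holds at every rate. Indeed, when no $g_j$ lies in $[2.2,4.8]$, rounding gives an assignment, and a violated clause has $S_C<6.6$. The prediction is always negative.
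- If it is satisfiable, then in a satisfying cell every $S_C>7$ and all brackets are close to $0$, so $V<0$. In a cell with $g_1\in(3,4)$ we have $V>0$. The prediction changes.

All edges and weights have polynomial bit length. ∎

### A.7 Proof of Theorem 12

Scale $l$ so that $l(x)=\psi(x)-x$, with $\psi=l_e$. Since $l$ is decreasing and bounded below, $\psi'$ increases from $0$ to $1$ on $[0,\infty)$, and $\int_0^\infty(1-\psi')<\infty$. The function $\Phi$ is $C^1$, strictly convex and coercive. Put $F=\nabla\Phi$. The minimizer of $R_t$ is characterized by $F(\boldsymbol\theta)=t\boldsymbol\mu$.

Every $\boldsymbol\theta$ is a clean minimizer for some labels, namely those with $\mathbb E[y|\boldsymbol x]=\psi'(\langle\boldsymbol\theta,\boldsymbol x\rangle)$. Robustness at rate $p$ is therefore equivalent to
$$\forall\boldsymbol\theta\ \ \exists\lambda>0:\quad F(\lambda\boldsymbol\theta)=tF(\boldsymbol\theta). \tag{4}$$
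For $\boldsymbol\theta\neq\boldsymbol0$, the function $\lambda\mapsto\langle\boldsymbol\theta,F(\lambda\boldsymbol\theta)\rangle$ is continuous and strictly increasing, and vanishes at $0$.

**The values of $\Phi$ on the ray through $\boldsymbol\theta$ determine the law of $X=|\langle\boldsymbol\theta,\boldsymbol x\rangle|$.** Let $\xi>0$ be independent of $X$, with distribution function $\psi'$. Then
$$\frac{d}{d\lambda}\Phi(\lambda\boldsymbol\theta)=\mathbb E[X\psi'(\lambda X)]=\mathbb E\big[X\,1\{\log\xi-\log X\le\log\lambda\}\big].$$
This is the distribution function, at $\log\lambda$, of a convolution of two finite measures. One is the law of $\log\xi$. The other is the law of $-\log X$ under $X\,d\mathbb P$.

We have $\mathbb E\xi<\infty$. Also $\mathbb E\xi^{-1/2}<\infty$, because $\psi'(x)=O(x)$. So the characteristic function of $\log\xi$ is analytic near the real line, and its zeros are isolated. Dividing Fourier transforms and using continuity determines the second measure. This determines the law of $X$ on $(0,\infty)$, and hence everywhere.

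*Part 1.* Suppose (4) holds for all $t\in(0,1)$. By the monotonicity above, every $\lambda\in(0,1)$ occurs in (4). So the direction of $F$ is constant along each ray.

The set $L=\{\Phi=1\}$ is a connected $C^1$ hypersurface that meets every ray. For each $\lambda>0$, the gradient of $\boldsymbol\theta\mapsto\Phi(\lambda\boldsymbol\theta)$ is normal to $L$, so this function is constant on $L$. Hence $|\langle\boldsymbol\theta,\boldsymbol x\rangle|$ has the same law for all $\boldsymbol\theta\in L$. The marginal is pseudo-isotropic.

Conversely, pseudo-isotropy makes $\Phi$ a strictly increasing function of the norm $\mathbb E|\langle\boldsymbol\theta,\boldsymbol x\rangle|$. The unit ball of this norm is then strictly convex. If $\boldsymbol\mu\neq\boldsymbol0$, every minimizer is a positive multiple of the unique maximizer of $\langle\boldsymbol\theta,\boldsymbol\mu\rangle$ on that ball, whatever the rate. If $\boldsymbol\mu=\boldsymbol0$, every minimizer is $\boldsymbol0$.

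*Part 2.* A linear change of variables makes $\Sigma$ the identity. Fix $\boldsymbol\theta\ne\boldsymbol0$. Iterating (4) gives $F(\lambda_j\boldsymbol\theta)=t^jF(\boldsymbol\theta)$, and monotonicity forces $\lambda_j\to0$. Since $\psi'(x)/x$ is bounded, dominated convergence gives
$$F(\lambda_j\boldsymbol\theta)/\lambda_j\longrightarrow\psi''(0)\,\boldsymbol\theta.$$
Hence $F(\boldsymbol\theta)$ is parallel to $\boldsymbol\theta$, and $\Phi$ is radial. All unit projections of $\sigma\boldsymbol x$ then have the same law, so its characteristic function is rotation invariant. The converse follows from Part 1. ∎
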